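# Sharp Core-Set Bounds for Minimum Enclosing Balls of Random Points in High Dimensions

Claude

*Autonomous unpublished manuscript*

Kumar, Mitchell and Yıldırım asked how far the worst-case bound on core-sets for minimum enclosing balls can be improved for specific input distributions. We answer this for $n$ points in $\mathbb R^d$ whose coordinates are i.i.d. with an exponential moment, assuming $d\to\infty$, $n/d\to\infty$, $\log n=d^{o(1)}$ and $\epsilon\to0$. Unless the points are uniform cube vertices, the smallest $\epsilon$-core-set has size asymptotic to $\big(\epsilon+\nu/\sqrt{8d\log(n/\sqrt d)}\big)^{-1}$, where $\nu^2+1$ is the kurtosis of a coordinate. The furthest-point algorithm attains this size. For cube vertices we give a different formula, asymptotically exact whenever its value is $o(d)$, and show that incremental selection of points can fail to attain it. Every incremental rule loses a constant factor when $\epsilon=\Theta(\log(n/d)/d)$, and there the furthest-point algorithm is asymptotically the best such rule. For $\epsilon=0$ and superpolynomial $n$, the loss is unbounded.

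Key Words and Phrases: Minimum enclosing ball, core-sets, lower bounds, random points

## 1. INTRODUCTION

The *minimum enclosing ball* (MEB) of a point set in $\mathbb R^d$ is determined to relative accuracy $\epsilon$ by a "core-set" of $O(1/\epsilon)$ points. Kumar, Mitchell and Yıldırım [13] proved this by analyzing an algorithm that repeatedly adds the furthest point. They tested it on normal, uniform and Poisson coordinates and on random cube vertices. The core-sets were far smaller than their bound, and the cube vertices were the slowest instances. They closed by asking for the tightest core-set bounds for particular distributions when $d<1/\epsilon$.

We give matching lower and upper bounds for all four distributions, in the asymptotic range (1) below. For the first three, the size is about $1/\epsilon$ until it levels off at order $\sqrt{d\log n}$, and the furthest-point algorithm is asymptotically optimal (Theorem 3).

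Cube vertices behave differently. Put $L=\log(n/d)$. As $\epsilon$ decreases, the optimal size follows $1/\epsilon$ up to order $d/L$, then grows logarithmically, and finally stops at $d\log d/(2L)$. This description holds as long as the size is $o(d)$ (Theorem 1). We also prove a second lower bound, for all rules that select points incrementally (Theorem 2). When $\epsilon=\Theta(L/d)$, it shows that the furthest-point algorithm is not optimal and that no other incremental rule does asymptotically better.

*Preliminaries.* The input $S$ consists of independent points $p_1,\dots,p_n\in\mathbb R^d$. Subsets of $S$ are identified with sets of indices. We write $B_{c,r}$ for the ball with center $c$ and radius $r$. As in [13], a nonempty $X\subseteq S$ with $\mathrm{MEB}(X)=B_{c,r}$ is an *$\epsilon$-core-set* if $S\subseteq B_{c,(1+\epsilon)r}$. Let $k^*$ be the least size of an $\epsilon$-core-set.

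Throughout, $n$ and $\epsilon$ depend on $d$, and
$$d\to\infty,\qquad n/d\to\infty,\qquad \log n=d^{o(1)},\qquad 0\le\epsilon\to0. \tag{1}$$
"Whp" means with probability tending to 1, and $\tilde O$ hides powers of $\log n$. The letters $\eta,\gamma$ denote small positive constants, on which implied constants may depend.

*Related work.* Core-sets for balls originate with Bădoiu, Har-Peled and Indyk [3]. The $O(1/\epsilon)$ bound is due to [1; 13], and the worst-case optimum is $\lceil1/\epsilon\rceil$ [2]. Frank–Wolfe variants appear in [6; 20]. For the distributions considered here, we know of no earlier bound on $k^*$ better than $\min\{\lceil1/\epsilon\rceil,d+1\}$. Henze and Klatt [11] study the exact MEB of spherically symmetric samples, and its support, as the sample size grows.

Our gap between incremental and optimal selection resembles the gap for large submatrices of a Gaussian matrix. That gap was studied by Gamarnik and Li [8] and proved for online algorithms by Bhamidi, Gamarnik and Gong [4]. Their algorithms see the input in blocks, whereas ours may scan all of it at every step.

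We borrow several techniques. Deleting a point to gain independence underlies the sampling lemma of [9]. Second moments of sparse sums appear in [19], and boosting a second moment bound by concentration goes back to [7]. We also use the block decomposition of [5], the norm of [15], and coordinate freezing as in [14]. The near-orthogonality behind Theorem 3 is discussed in [10].

*Outline of paper.* Section 2 gives the dual formulation and our probabilistic tools. Section 3 describes the algorithm and states the theorems. Section 4 treats cube vertices, and Section 5 treats the other distributions. Section 6 lists open problems.

## 2. DUAL FORMULATION AND TOOLS

Let $P$ be the matrix with columns $p_i$, and let $H$ be $P^TP$ with its diagonal set to zero. By the standard duality (see [20]), $\mathrm{MEB}(X)=B_{c,r}$ satisfies
$$r^2=\max_\lambda\Big(\sum_i\lambda_i\|p_i\|^2-\|P\lambda\|^2\Big), \tag{2}$$
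where $\lambda$ ranges over probability vectors on $X$. A maximizer is supported on the boundary of the ball and gives the center $c=c(X)=P\lambda$.

Suppose that $S\subseteq\{\pm1\}^d$. Then $c(X)$ is the point of least norm in $\operatorname{conv}X$, and $r^2=d-\|c\|^2$. Hence $p\in S$ lies outside $B_{c,(1+\epsilon)r}$ exactly when
$$\|c\|^2-\langle p,c\rangle>(\epsilon+\epsilon^2/2)(d-\|c\|^2). \tag{3}$$
If $c\ne0$, put $v(X)=c/\|c\|^2$, so that $\langle p,v(X)\rangle\ge1$ on $X$. For $X\subseteq X'$ we get $\langle c(X),v(X')\rangle\ge1$, which is equivalent to
$$\|v(X')-v(X)\|^2\le\|v(X')\|^2-\|v(X)\|^2. \tag{4}$$

Besides the inequalities of Hoeffding and Bernstein, we use three published results.

- *Hanson–Wright* [17]. If $\zeta$ has independent centered coordinates bounded by $M$, then for an absolute constant $C$,
$$\Pr\big(|\zeta^TA\zeta-\mathbb E\zeta^TA\zeta|>y\big)\le2\exp\Big(-\frac1C\min\Big\{\frac{y^2}{M^4\|A\|_F^2},\frac{y}{M^2\|A\|}\Big\}\Big).$$
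- *Talagrand* [18], in the following special case. Let $\mathcal A,\mathcal B$ be events in a product space. Suppose each point of $\mathcal A$ has a set of $k$ coordinates on which it differs from every point of $\mathcal B$ in at least $m$ places. Then $\Pr(\mathcal A)\Pr(\mathcal B)\le e^{-m^2/(4k)}$.
- *Linnik* [12, Chapter 9]. Let $\zeta_j$ be i.i.d. with mean 0, variance 1 and $\mathbb E\exp(|\zeta_1|^{2/5})<\infty$. Then both tails of $d^{-1/2}\sum_{j\le d}\zeta_j$ are $(1+o(1))Q(y)$, uniformly for $0\le y\le d^{1/10}$. Here $Q$ is the standard normal tail.

**LEMMA 1.** *Let the entries of $P$ be independent, centered and bounded by $M$. Let $1\le m\le n$ and $\omega=m\log(en/m)$. With probability at least $1-2e^{-\omega}$, all principal submatrices of $H$ of order at most $m$ have norm $O(M^2(\sqrt{d\omega}+\omega))$.*

PROOF. For a unit vector $\mu$, the quantity $\mu^TH\mu$ is a centered quadratic form in the entries of $P$. Its matrix $I_d\otimes(\mu\mu^T-\operatorname{diag}(\mu_i^2))$ has norm at most 1 and Frobenius norm at most $\sqrt d$. By Hanson–Wright, the form obeys the stated bound except with probability $2e^{-5\omega}$. Take a union bound over at most $e^\omega$ supports and, on each, a $\frac14$-net of at most $9^m$ unit vectors. □

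**LEMMA 2.** *Let $v_1,\dots,v_T$ have norm at most $R$ and satisfy $\|v_t-v_{t'}\|^2\le\|v_t\|^2-\|v_{t'}\|^2$ for $t'\le t$. For uniform $p\in\{\pm1\}^d$ and $y\ge0$,*
$$\Pr\big(\max_t|\langle p,v_t\rangle|>yR\big)\le C_\gamma e^{-(1-\gamma)y^2/2}.$$

PROOF. Take $R=1$. At level $l$, split $[0,1]$ into $4^l$ equal intervals. For each interval containing some $\|v_t\|^2$, choose one such $v_t$ as representative. It is within $2^{1-l}$ of the representative of the parent interval.

Fix $l_0$ and $u\ge0$. Require $|\langle p,v\rangle|\le u$ for the representatives $v$ at level $l_0$. At each level $l>l_0$, require $|\langle p,v-v'\rangle|\le2^{1-l}(u+2l)$ for each representative $v$ and its parent $v'$. By Hoeffding, some requirement fails with probability $O(4^{l_0}e^{-u^2/2})$. Otherwise the maximum is at most $(1+2^{1-l_0})u+O(1)$. Choose $l_0$ large in terms of $\gamma$. □

## 3. THE ALGORITHM AND THE BOUNDS

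**Algorithm 1** (furthest-point algorithm)

1. Let $X$ consist of the first input point.
2. Compute $B_{c,r}=\mathrm{MEB}(X)$.
3. If $S\subseteq B_{c,(1+\epsilon)r}$, return $X$.
4. Add to $X$ the point furthest from $c$, breaking ties by index, and go to Step 2.

This is the form used in [1]. The version in [13] starts from two points, solves Step 2 approximately, and tests with $\epsilon/2$. Our upper bounds concern Algorithm 1. Our lower bounds apply to both versions, and to the following larger class.

A *rule* maps each indexed family of points to a sequence of distinct members of it. Let $X_t$ denote the first $t$ terms, or all terms if there are fewer. The rule is *incremental* if, for every $t$, deleting an input point outside $X_t$ leaves these terms unchanged. Rules may depend on $d$, $\epsilon$, the nominal value of $n$, and independent random bits, on which we condition.

A rule is incremental if each new point maximizes a score determined by the points selected so far. This includes both implementations in [13], the gradient method of [1], and Frank–Wolfe iterations. Every selected point is counted, even if it is later discarded. Methods that aggregate over all points, such as those that multiply by $P$ and $P^T$, need not be incremental.

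To state the bounds for cube vertices, put
$$L=\log(n/d),\qquad z=\sqrt{2L},\qquad k_0=d/z^2=d/(2L).$$
Define $b\ge0$ and $s\in(0,\infty]$ by
$$b^2+zb=\epsilon d,\qquad s=z/b.$$
Roughly, $b$ is the largest admissible norm of the center of a core-set. For $s<\infty$, let $x\in(0,1)$ be the unique solution of $s^2x=x-1-\log x$, and set
$$f(s)=s^2x,\qquad g(s)=\int_0^s\frac{2u\,du}{(1+u)^2}=2\log(1+s)-\frac{2s}{1+s}.$$
Put $f(\infty)=\infty$. Both functions are increasing. Both are asymptotic to $s^2$ as $s\to0$, and to $2\log s$ as $s\to\infty$. Finally, let
$$K_{\rm opt}=k_0\min\{f(s),\log d\},\qquad K_{\rm inc}=k_0\,g(s).$$

**THEOREM 1.** *Assume (1), and let the points be uniform in $\{\pm1\}^d$. If $K_{\rm opt}=o(d)$, then whp $k^*=(1+o(1))K_{\rm opt}$.*

**THEOREM 2.** *Assume (1), and let the points be uniform in $\{\pm1\}^d$. Fix an incremental rule, and let $N$ be the least $t$ such that $X_t$ contains an $\epsilon$-core-set.*

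*(a) If $\epsilon>0$ and $K_{\rm inc}=o(d)$, then whp $N\ge(1-o(1))K_{\rm inc}$.*

*(b) If $\epsilon=0$, then whp $N\ge d-2\log_2n$.*

*(c) If $\epsilon=\Omega(L/d)$, then whp Algorithm 1 returns $(1+o(1))K_{\rm inc}$ points.*

*Moreover, $f(s)<g(s)$ for all $0<s<\infty$.*

For example, $\epsilon=4L/d$ gives $s=1$. The optimum is then asymptotic to $k_0/e$, while Algorithm 1 uses $(\log4-1)k_0$ points. At $s=100$ the ratio is about $1.14$. If $n$ is superpolynomial in $d$, then $N/k^*\ge2(a-1)-o(1)$ for $\epsilon=d^{-a}$ with fixed $a>3/2$, and $N/k^*\to\infty$ for $\epsilon=0$.

**THEOREM 3.** *Assume (1). Let the coordinates be independent copies of a fixed variable $\xi$ with mean 0, variance 1, and $\mathbb Ee^{a|\xi|}<\infty$ for some $a>0$. Suppose $\nu=\sqrt{\mathbb E\xi^4-1}>0$. Then whp both $k^*$ and the size of the output of Algorithm 1 are $(1+o(1))K$, where*
$$\frac1K=\epsilon+\frac{\nu}{\sqrt{8d\log(n/\sqrt d)}}.$$

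Standardizing the coordinates does not affect core-sets. The normal, uniform and Poisson(1) laws have $\nu^2=2$, $4/5$ and $3$, respectively. The only case with $\nu=0$ is that of uniform signs.

## 4. ANALYSIS FOR CUBE VERTICES

By passing to subsequences, we assume that $s\to s_0\in[0,\infty]$.

A center concentrated on a few coordinates has unusually small inner products with cube vertices. To allow for this, we use the norm
$$\|y\|_\flat=\max\{\langle y,w\rangle:\ \|w\|\le1,\ \|w\|_\infty\le d^{-1/5}\}\le\|y\|.$$
If $y'$ is $y$ with its $\lceil\sqrt d\rceil$ coordinates of largest magnitude set to zero, then
$$\|y'\|\le\|y\|_\flat. \tag{5}$$
Indeed, if $\|y'\|_\infty\le d^{-1/5}\|y'\|$, take $w=y'/\|y'\|$. Otherwise, the normalized sign vector of the removed coordinates gives $\|y\|_\flat\ge d^{1/4}\|y'\|_\infty\ge\|y'\|$.

The first two lemmas reduce the core-set property to a condition on the norm of the center.

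**LEMMA 3.** *Whp, for every nonempty $X$ with $|X|\le d$, some $p\in S$ satisfies $-\langle p,c(X)\rangle\ge(1-\eta)z\|c(X)\|_\flat$. Consequently, whp every $\epsilon$-core-set of size at most $d$ has*
$$\|c\|^2\le(1+o(1))\epsilon d,\qquad\|c\|_\flat\le(1+o(1))b. \tag{6}$$

PROOF. Fix $y\ne0$, and let $w$ attain $\|y\|_\flat$. Consider the product measure on $\{\pm1\}^d$ with mean $(1-\eta)zw$. All coordinate means are $o(1)$.

Under this measure, $F=\langle p,y\rangle-(1-\eta)z\|y\|_\flat$ is centered and $\mathbb EF^4\le3(\mathbb EF^2)^2$. Hölder's inequality gives $2\mathbb EF_+=\mathbb E|F|\ge(\mathbb EF^2/3)^{1/2}$. By Cauchy–Schwarz, $\Pr(F>0)\ge1/12$.

The log-likelihood ratio against the uniform measure has mean at most $(1+o(1))(1-\eta)^2L$ and variance $O(L)$. By Chebyshev's inequality and a change of measure, the event $F>0$ has uniform probability at least $e^{-(1-\eta)L}$.

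Take $y=-c(X)$. All points outside $X$ miss this event with probability at most $\exp(-de^{\eta L}/2)$. There are at most $e^{(L+1)d}$ sets $X$, so the first claim follows.

As $\eta$ is arbitrary, (3) shows that a core-set has $\|c\|^2+(1-o(1))z\|c\|_\flat\le(1+o(1))(b^2+zb)$. This gives (6). □

**LEMMA 4.** *Let $A$ be a nonempty subset, chosen from the input in such a way that deleting a point outside $A$ does not change it. Start Algorithm 1 from $X=A$. Whp, if $\|c(A)\|\le b/(1+\eta)$, then only $o(\min\{1/\epsilon,d/L\})$ points are added.*

PROOF. The algorithm stops when $c=0$, so assume $\epsilon>0$. The norms of the centers do not increase. Thus $u=b/\|c\|\ge1+\eta$ and $\|c\|^2\le\epsilon d$ throughout. By (3), an added point satisfies, for large $d$,
$$-\frac{\langle p,c\rangle}{\|c\|}>(1-\epsilon)(b+z)u-\frac bu\ge u\zeta,\qquad\zeta=(1-\epsilon)z+\frac{\eta b}2. \tag{7}$$

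If $p_i$ is added, then (7) holds for a center in the run on $S\setminus\{p_i\}$. That run is independent of $p_i$. Group its centers according to $u\in[u_j,u_{j+1})$, where $u_j=(1+\eta)(1+\gamma)^j$.

By (4), Lemma 2 applies to the vectors $v$ in group $j$, with $R=u_{j+1}/b$ and $y=u_j\zeta/(1+\gamma)$. For small $\gamma$, the probability that (7) holds in some group is at most
$$\sum_{j\ge0}C_\gamma e^{-(1+2\eta)(1+\gamma)^{2j}\zeta^2/2}=O\big(e^{-(1+\eta)L-\eta^2b^2/8}\big).$$
Since $n=de^L$, the expected number of such indices $i$ is $o(d/(L+b^2))$. As $\epsilon d=O(L+b^2)$, Markov's inequality completes the proof. □

Next we show that no choice of weights lets a small set satisfy (6).

**LEMMA 5.** *Suppose $s_0>0$, $s\le d^{1/2-\eta}$ and $k_0f(s)=o(d)$. Whp there is no $\epsilon$-core-set of size at most $k=\lfloor(1-\eta)k_0f(s)\rfloor$.*

PROOF. Write $f=f(s)$. Let $c=P\lambda$ be the center of such a core-set. By (6), $\|c\|=O(z)$.

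*The weights are spread out.* Take $m=\lfloor\gamma d/L\rfloor$ with $\gamma$ small. By Lemma 1, whp $d\|\mu\|^2/2\le\|P\mu\|^2\le2d\|\mu\|^2$ for all $m$-sparse $\mu$. Split $\lambda$ into blocks $\lambda^0,\lambda^1,\dots$ of $m$ entries, in decreasing order. Then $\sum_{j\ge1}\|\lambda^j\|\le m^{-1/2}$, so
$$\sqrt{d/2}\,\|\lambda^0\|\le\|c\|+\sqrt{2d/m}.$$
Hence $\|\lambda\|\le Cz/\sqrt d$ for a constant $C$.

*Discretization.* Since $k=\Omega(d/L)$, we have $\log(en/k)=(1+o(1))L$. So the number of supports of size $k$ is at most $\exp((1-\eta+o(1))df/2)$. By Lemma 1, whp any $k$ columns of $P$ form a matrix of norm $O(\sqrt{df})$.

On each support, fix a net inside the set of probability vectors of norm at most $Cz/\sqrt d$, with mesh a small constant times $b/\sqrt{df}$. Its size is $(1+O(s\sqrt f))^k=e^{O(kf)}=e^{o(df)}$. By (6), some net vector $\mu$ has $\|P\mu\|_\flat\le(1+\eta/2)b$.

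Put $Y=\sqrt k\,P\mu$. By (5), there is a set $J$ of $\lceil\sqrt d\rceil$ coordinates with
$$\sum_{j\notin J}Y_j^2\le k(1+\eta/2)^2b^2\le xd. \tag{8}$$
There are $e^{o(d)}$ choices of $J$.

*The probability of (8).* Fix $\mu$ and $J$, and put $\tau=1/x-1=O(d^{1-2\eta})$. For a standard normal $G$,
$$\mathbb Ee^{-\tau Y_1^2/2}=\mathbb E\prod_i\cos\big(G\sqrt{\tau k}\,\mu_i\big).$$
The entries exceeding $1/(\sqrt{\tau k}\log d)$ have total mass at most $\|\mu\|^2\sqrt{\tau k}\log d=o(1)$. The squares of the other entries therefore sum to at least $(1-o(1))/k$. When $|G|\le\log d$, apply $|\cos u|\le e^{-u^2/2}$, valid for $|u|\le1$, to these other entries. This gives
$$\mathbb Ee^{-\tau Y_1^2/2}\le(1+(1-o(1))\tau)^{-1/2}+o(1/d)=(1+o(1))\sqrt x.$$
The $Y_j$ are independent, so (8) has probability at most
$$e^{\tau xd/2}\big((1+o(1))\sqrt x\big)^{d-|J|}=e^{-df/2+o(d)}.$$
A union bound over supports, net vectors and sets $J$ gives $e^{-(\eta-o(1))df/2}\to0$. □

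The next two lemmas construct a set that matches this bound.

**LEMMA 6.** *Suppose $s_0>0$ and $K_{\rm opt}=o(d)$. Let $k$ be the least even integer with $k\ge(1+\eta)K_{\rm opt}$. There are a constant $\beta\in(0,1)$ and a symmetric function $W\ge0$ of $k$ cube vertices, with $\mathbb EW>0$, such that:*

*(i) if $W>0$, the mean of the vertices has norm at most $(1-\beta)b$;*

*(ii) the values $W,W'$ on two random tuples that share $i$ points, and are otherwise independent, satisfy $\mathbb EWW'\le(1+o(1))e^{(1-\beta)Li}(\mathbb EW)^2$, uniformly in $i$.*

PROOF. Let $Y,Y'$ be the sums of the two tuples divided by $\sqrt k$. For an even function $\phi\ge0$, put
$$\Gamma(i)=\mathbb E[\phi(Y_1)\phi(Y_1')]/(\mathbb E\phi(Y_1))^2.$$
The Walsh expansion of $\phi(Y_1)$ is symmetric and has no linear terms. So $\Gamma(i)=1+\sum_{l\ge2}\alpha_l\binom il$ with $\alpha_l\ge0$, and therefore
$$\Gamma(i)\le1+(i/i_0)^2\,\Gamma(i_0)\qquad(i\le i_0). \tag{9}$$

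*Case $s_0=\infty$.* Put $h=kb/(2\sqrt d)=o(\sqrt k)$. Let $\phi(y)$ be the indicator of $\sqrt k|y|\le h$, and let $W=\prod_j\phi(Y_j)$. Then (i) holds for $\beta\le1/2$, and $\mathbb EWW'/(\mathbb EW)^2=\Gamma(i)^d$.

As $k$ is even, $\mathbb E\phi=\Theta((h+1)/\sqrt k)$. Since $\Gamma(i)\le1/\mathbb E\phi$,
$$d\log\Gamma(i)\le d\big(\min\{\log s,\tfrac12\log d\}+O(1)\big)\le\frac{(1+o(1))Lk}{1+\eta}.$$
This proves (ii) for $i>i_0=\lfloor(1-\eta/4)k\rfloor$.

A sum of $k-i_0$ independent signs lies in any given interval of length $2h$ with probability $O((h+1)/\sqrt k)$. Hence $\Gamma(i_0)=O(1)$. For $i\le i_0$, (9) gives $d\log\Gamma(i)=O(di/k)$. This proves (ii), because $d/k=o(L)$.

*Case $s_0<\infty$.* Let $x$ and $f$ take their values at $s_0$. Put $\tau=1/x-1$, $\phi(y)=e^{-\tau y^2/2}$ and
$$W=e^{-\tau\|Y\|^2/2}\,\mathbf 1\big\{\big|\|Y\|^2-xd\big|\le\gamma d\big\}.$$
If $W>0$, the mean has squared norm at most $(x+\gamma)d/k=(1+\gamma/x)b^2/(1+\eta+o(1))$. This gives (i) for small $\gamma$.

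By the central limit theorem, $\mathbb E\phi\to\sqrt x$. Under the law tilted by $\phi$, the variable $Y_1^2$ has mean $x+o(1)$ and bounded variance. Thus $\mathbb EW=(1-o(1))(\mathbb E\phi)^d$.

Put $\rho=i/k$. By (9) with $i_0=k$, we have $d\log\Gamma(i)=O(\rho Li)$. Dropping the indicators proves (ii) for $\rho\le\rho_0$, where $\rho_0>0$ is a constant independent of $\gamma$.

For $\rho>\rho_0$, put $\tau'=\tau/(1+\rho)$ and $\theta=(1-\rho)/(1+\rho)$. The indicator gives
$$W\le\exp\big(-\tau'\|Y\|^2/2-(\tau-\tau')(x-\gamma)d/2\big).$$
By the bivariate central limit theorem, uniformly in $\rho$,
$$\mathbb Ee^{-\tau'(Y_1^2+Y_1'^2)/2}=\big((1+\tau)(1+\theta\tau)\big)^{-1/2}+o(1).$$
Since $2(\tau-\tau')=(1-\theta)\tau$, we obtain
$$\frac2d\log\frac{\mathbb EWW'}{(\mathbb EW)^2}\le\Psi(\theta)+\tau\gamma+o(1),$$
where
$$\Psi(\theta)=\log\frac{1+\tau}{1+\theta\tau}-\frac{(1-\theta)\tau}{1+\tau}=\int_\theta^1\frac{\tau^2(1-u)\,du}{(1+\tau)(1+u\tau)}.$$
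Here $\Psi(0)=f$. Substituting $1-u=(1-\theta)(1-u')$ and using $u\ge u'$ gives $\Psi(\theta)\le(1-\theta)^2f\le\rho f$.

For small $\gamma$, the logarithm of the ratio is therefore at most $(1+\eta/2)\rho fd/2$. Since $Li=(1+\eta+o(1))\rho fd/2$, (ii) follows. □

**LEMMA 7.** *In the setting of Lemma 6, whp some $A\subseteq S$ has $|A|\le k$ and $\|c(A)\|\le(1-\beta/2)b$.*

PROOF. Form $k$ disjoint groups of $\lfloor n/k\rfloor\ge e^L$ points. Let $\Sigma$ be the sum of $W$ over all transversals. The overlap of two random transversals is binomial, so (ii) gives
$$\Pr(\Sigma>0)\ge\frac{(\mathbb E\Sigma)^2}{\mathbb E\Sigma^2}\ge(1-o(1))\exp(-ke^{-\beta L}).$$
If $ke^{-\beta L}\to0$, we are done.

Otherwise, pass to a subsequence on which $ke^{-\beta L}$ is bounded away from zero. Then $L=O(\log d)$, so $K_{\rm opt}=o(d)$ forces $s=e^{o(L)}$. Put $m=\lceil ke^{-\beta L/3}\rceil$, and note that $m\log(en/m)=o(d)$.

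Let $\mathcal A$ be the event that $\Sigma>0$ and every set of at most $m$ points has sum of norm at most $\sqrt{2dm}$. By Lemma 1,
$$\Pr(\mathcal A)\ge\Pr(\Sigma>0)-2e^{-m}\ge\tfrac12\exp(-ke^{-\beta L}).$$
Let $\mathcal B$ be the event that no set $A$ as claimed exists.

Take an input in $\mathcal A$ and a transversal with $W>0$. Suppose a second input agrees with it on all but at most $m$ points of this transversal. The mean of the common points has norm at most
$$\frac{k(1-\beta)b+\sqrt{2dm}}{k-m}\le(1-\beta/2)b,$$
because $\sqrt{dm}/k=O(ze^{-\beta L/6})=o(b)$. So the second input is not in $\mathcal B$. Talagrand's inequality now gives
$$\Pr(\mathcal B)\le2\exp\big(ke^{-\beta L}-ke^{-2\beta L/3}/4\big)\to0.\qquad\square$$

We turn to incremental rules. Alongside an arbitrary rule, we build a short vector with small coordinates that separates the selected points from the origin.

**LEMMA 8.** *Let $\bar s=\bar s(d)$ be bounded away from zero, with $k_0g(\bar s)=o(d)$. Let $T=\lfloor(1-\eta)k_0g(\bar s)\rfloor$. For any incremental rule, whp every $c\in\operatorname{conv}X_T$ satisfies $\|c\|_\flat\ge(1+\eta/4)z/\bar s$.*

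PROOF. Put $R=\bar s/z$ and $w_0=0$. Call a coordinate of $w_t$ *frozen* if its magnitude is at least $Rd^{-1/4}$. Let $V_t$ be the space of vectors that are orthogonal to $X_t$ and vanish on the frozen coordinates. If $p$ is the next selected point, let $q$ be its projection onto $V_t$, and set
$$w_{t+1}=w_t+\alpha q/\|q\|^2,\qquad\alpha=(1-\langle p,w_t\rangle)_+.$$
Halt when $t=T$ or the rule stops. Halt early if $q=0$ or $\|w_t\|>R$.

By induction, $\langle p',w_t\rangle\ge1$ for all $p'\in X_t$. Frozen coordinates never change, so the spaces $V_t$ decrease. For $y\in V_{t+1}$ we have $\langle q,y\rangle=\langle p,y\rangle=0$, so the increments are mutually orthogonal. While $\|w_t\|\le R$, the codimension of $V_t$ is at most $T+\sqrt d=o(d)$.

For each $i$, run this construction on $S\setminus\{p_i\}$ and keep the pairs $(w_t,V_t)$ with $\|w_t\|\le R$. They are independent of $p_i$. Because the rule is incremental, they include the pair in use if the true construction reaches $p_i$. By Hanson–Wright, Hoeffding and a union bound over $i$ and $t$, whp every true step has
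$$\|q\|^2\ge(1-o(1))d,\qquad\|q\|_\infty\le\log n.$$

Using the same pairs, define
$$Z_i=\max_t\frac{|\langle p_i,w_t\rangle|}{\|w_t\|+\gamma/z}.$$
Split the range of the denominator into geometric classes whose ratio is a constant close to 1. There are $O(\log(2+\bar s))=O(L)$ classes. Applying Lemma 2 in each gives $\Pr(Z_i>y)=O(Le^{-(1-\gamma)y^2/2})$. For $\gamma\le1/4$, it follows that
$$\mathbb E\sum_iZ_i^2\,\mathbf 1\{Z_i>(1+\gamma)z\}=O\big(nL^2e^{-(1+\gamma/2)L}\big)=o(d).$$
So whp this sum is $o(d)$, and also $\max_iZ_i\le\log n$.

Put $\sigma_t=z\|w_t\|$. A step that selects $p_i$ has $\alpha\le(1+\gamma)(1+\sigma_t)\max\{1,Z_i/z\}$. By the integral formula for $g$ and orthogonality,
$$g(\sigma_{t+1})-g(\sigma_t)\le\frac{\sigma_{t+1}^2-\sigma_t^2}{(1+\sigma_t)^2}\le(1+o(1))(1+\gamma)^2\,\frac{\max\{z^2,Z_i^2\}}d.$$
Each index is selected at most once. Summing, with $\gamma$ small, yields
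$$g(\sigma_t)\le(1+o(1))(1+\gamma)^4\,T/k_0+o(1)\le(1-\eta/2)g(\bar s).$$
As $g$ increases and $g(u)/u^2$ decreases, $\sigma_t\le(1-\eta/4)\bar s$. In particular, the construction does not halt early.

A step changes each coordinate by $\tilde O(R/d)$, so the final vector $w$ has $\|w\|_\infty\le2Rd^{-1/4}$. Thus $w/((1-\eta/4)R)$ is admissible in the definition of $\|\cdot\|_\flat$. Since $\langle c,w\rangle\ge1$, the lemma follows. □

PROOF OF THEOREM 1. Suppose first that $s_0=0$. Then $b^2\sim\epsilon d$ and $K_{\rm opt}\sim1/\epsilon=o(d/L)$. By Lemma 1, whp all sets of size at most $2/\epsilon$ satisfy $\|c(X)\|^2=(1+o(1))d/|X|$. The lower bound follows from (6). For the upper bound, apply Lemma 4 to the first $\lceil(1+\eta)^3/\epsilon\rceil$ points chosen by Algorithm 1, unless it has already stopped. Thus Algorithm 1 itself attains $(1+o(1))K_{\rm opt}$ in this case.

Now let $s_0>0$. For $k$ as in Lemma 6, let $A$ minimize $\|c(A)\|$ among sets of size at most $k$, with ties broken by a fixed order on index sets. Deleting a point outside $A$ does not change $A$. Lemmas 7 and 4 give $k^*\le(1+\eta+o(1))K_{\rm opt}$.

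If $s\le d^{1/2-\eta}$, the lower bound is Lemma 5. Otherwise increase $\epsilon$ until $s=d^{1/2-\eta}$, which cannot increase $k^*$. Now $f(s)=(1-2\eta+o(1))\log d$, and Lemma 5 gives $k^*\ge(1-3\eta-o(1))k_0\log d$. Since $\eta$ is arbitrary, the theorem follows. □

PROOF OF THEOREM 2. If $s_0=0$, then $K_{\rm inc}\sim K_{\rm opt}$, and (a) and (c) were just proved. Assume $s_0>0$.

(a) Combine (6) with Lemma 8 for $\bar s=s$.

(b) Put $T=\lfloor d-2\log_2n\rfloor$. Suppose $p_i\in X_T$ lies in the span of its predecessors. Then it lies in the span of the first $T$ points selected from $S\setminus\{p_i\}$. A subspace of dimension at most $T$ contains at most $2^T$ cube vertices [16]. So $X_T$ is linearly independent except with probability $n2^{T-d}\le1/n$. But by (6), a $0$-core-set of size at most $d$ has the origin in its convex hull.

(c) Here $s_0<\infty$, and by (a) only the upper bound remains. Put $T=\lceil(1+\eta)k_0g(s_0)\rceil$ and $s_t=g^{-1}(t/k_0)$. We may assume that Algorithm 1 selects $T$ points. Write $c_t=c(X_t)$.

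Apply Lemma 8 with $\bar s$ running through finitely many multiples of $\gamma/2$. Whp $\|c_t\|_\flat\ge z/(s_t+\gamma)$ for all $t\le T$. Let $v_t=v(X_t)$ and $U_t=z^2\|v_t\|^2$. By Lemma 3, the furthest point $p$ satisfies $-\langle p,v_t\rangle\ge(1-\gamma)U_t/(s_t+\gamma)$. Since $\langle p,v_{t+1}\rangle\ge1$, (4) and Cauchy–Schwarz give
$$U_{t+1}\ge U_t+\frac1{k_0}\Big(1+\frac{(1-\gamma)U_t}{s_t+\gamma}\Big)^2.$$
On the other hand, $s_{t+1}^2=s_t^2+((1+s_t)^2+o(1))/k_0$.

Let $\delta_t=(s_t^2-U_t)_+$. The fraction in parentheses is at least $s_t-\gamma s_t-\gamma-\delta_t/s_t$. Also $s_t\ge\sqrt{t/k_0}$. Hence
$$\delta_{t+1}\le\Big(1+\frac C{\sqrt{tk_0}}\Big)\delta_t+\frac{C\gamma+o(1)}{k_0},$$
with $C$ independent of $\gamma$. Since $\delta_1=o(1)$ and $T=O(k_0)$, we get $\delta_T\le C'\gamma+o(1)$, with $C'$ also independent of $\gamma$.

The limit of $s_T$ exceeds $s_0$. So for small $\gamma$ there is a constant $\eta'>0$ with $\|c_T\|\le b/(1+\eta')$. By Lemma 4, the algorithm stops after $o(k_0)$ further steps.

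It remains to compare $f$ and $g$. Put $\tilde x=g(s)/s^2\in(0,1)$ and $h(s)=g(s)-(\tilde x-1-\log\tilde x)$. Then $h(0+)=0$, and differentiation gives
$$h'(s)=\frac2{s\tilde x}\Big(\tilde x-\frac1{1+s}\Big)^2\ge0.$$
This is positive for small $s$, because $\tilde x=1-4s/3+O(s^2)$. Thus $h>0$ for all $s>0$. Equivalently, $\tilde x>x$, so $g>f$. □

*Remark 1:* If $K_{\rm opt}=\Omega(d)$, Theorem 1 can be applied with a larger $\epsilon$. It shows that whp $k^*$ exceeds any given sequence that is $o(d)$. The general bound $d+1$ therefore cannot be improved to $o(d)$ in this remaining range.

*Remark 2:* Near zero, $f(s)=s^2-\sqrt2\,s^3+O(s^4)$ and $g(s)=s^2-\frac43s^3+O(s^4)$. The ratio $4/(3\sqrt2)$ of the cubic terms is the online approximation factor in [4; 8].

## 5. ANALYSIS FOR THE OTHER DISTRIBUTIONS

In the setting of Theorem 3, fluctuations of the norms matter more than the inner products. Put $a_i=\|p_i\|^2$, with order statistics $a_{(1)}\ge\dots\ge a_{(n)}$, and let
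$$D(m)=\sum_{j\le m}(a_{(j)}-a_{(m)}),\qquad\sigma=\nu\sqrt{\frac d{2\log(n/\sqrt d)}}.$$
Then $2d/K=2\epsilon d+\sigma$, $K\to\infty$ and $K=\tilde O(\sqrt d)$.

**LEMMA 9.** *Whp $\max_i|a_i-d|=O(\sqrt{d\log n})$. For fixed $\alpha>0$ and $m=\lceil\alpha K\rceil$, whp $D(m)+2\epsilon dm=(2\alpha+o(1))d$.*

PROOF. Linnik's theorem applies to $Z_i=(a_i-d)/(\nu\sqrt d)$. So whp all $|Z_i|\le\bar y=2\sqrt{\log n}$. It remains to show that $D(m)=m\sigma+o(d)$. If $m\le\sqrt d/\log n$, then both $D(m)$ and $m\sigma$ are $o(d)$.

Otherwise define $y$ by $nQ(y)=m$. Then $y\sim\sqrt{2\log(n/\sqrt d)}$ and $y(\bar y-y)\to\infty$. The ratio $Q(y+u/y)/Q(y)$ tends to $e^{-u}$ for fixed $u$, and is at most $e^{-u}$ for $u\ge0$. By Chebyshev's inequality, whp $(1+o(1))me^{-u}$ of the $Z_i$ exceed $y+u/y$. Hence $Z_{(m)}=y+o(1/y)$.

The variables $y(\min\{Z_i,\bar y\}-y)_+$ have mean $(1+o(1))m/n$ and second moment $O(m/n)$. So whp $\sum_i(Z_i-y)_+=(1+o(1))m/y$. Replacing the threshold $y$ by $Z_{(m)}$ changes this sum by $o(m/y)$. Thus $D(m)=(1+o(1))m\sigma$, and $m\sigma=O(d)$. □

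PROOF OF THEOREM 3. Truncate the entries at a large multiple of $\log n$ and recenter them. Whp this changes every entry by $O(n^{-10})$. By Lemma 1, whp all principal submatrices of $H$ of order at most $3K$ have norm at most $\Delta=\tilde O(\sqrt{dK})$. Note that $\Delta\le d^{3/4+o(1)}$.

Let $|X|\le3K$ and $\mathrm{MEB}(X)=B_{c,r}$, with $c=P\lambda$. Put $\theta=r^2-\|c\|^2$, so that
$$\|p_j-c\|^2-r^2=a_j-2\langle p_j,c\rangle-\theta. \tag{10}$$
If $\|c\|^2=\tilde O(d/K)$, then $\|\lambda\|^2\le2\|c\|^2/d=\tilde O(1/K)$. In that case, for every $I\subseteq X$,
$$\sum_{i\in I}\langle p_i,c\rangle=\sum_{i\in I}\lambda_ia_i+O(\Delta\sqrt K\|\lambda\|)=d\sum_{i\in I}\lambda_i+o(d). \tag{11}$$

*Lower bound.* Suppose $X$ is an $\epsilon$-core-set with $|X|\le(1-2\eta)K$. Put $m=\lceil(1-\eta)K\rceil$. At least $\eta K$ of the $m$ longest points lie outside $X$, and for these $\langle p_j,c\rangle=(H\lambda)_j$. One of them therefore satisfies
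$$2|\langle p_j,c\rangle|\le\kappa:=2\Delta\|\lambda\|/\sqrt{\eta K}=\tilde O(\sqrt d)\,\|\lambda\|.$$
This point lies in $B_{c,(1+\epsilon)r}$, and $r^2\le a_{(1)}$. By (10),
$$\theta\ge a_{(m)}-\kappa-(2+o(1))\epsilon d.$$
By (2), $\theta\le a_{(1)}-2\|c\|^2$. Hence $\|c\|^2=\tilde O(\sqrt d)+O(\epsilon d)=\tilde O(d/K)$. So (11) applies, and $\kappa=\tilde O(\sqrt{d/K})=o(d/K)$.

Let $I$ be the support of $\lambda$, on which (10) vanishes. Then
$$(2-o(1))d=\sum_{i\in I}(a_i-\theta)\le D(m)+2\epsilon dm+o(d)=(2-2\eta+o(1))d,$$
a contradiction.

*Upper bound.* Put $t_0=\lceil\eta K\rceil$, $m=\lceil(1+\eta)K\rceil$ and $t_1=t_0+m$. Suppose that Algorithm 1 reaches $X=X_{t_1}$ and then selects another point $p_\ell$.

Uniform weights in (2) show that the squared radius at time $t$ is at least $a_{(n)}-2d/t$. For $t_0\le t\le t_1$, it is therefore $(1+o(1))d$, and the center satisfies
$$\|c_t\|^2\le a_{(1)}-a_{(n)}+2d/t=\tilde O(d/K).$$
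If $j\notin X_t$, then $c_t$ is also the center at time $t$ in the run without $p_j$. By Bernstein's inequality and a union bound, whp $|\langle p_j,c_t\rangle|=O(\|c_t\|\log n)$ for all such $j$ and $t$. Thus $2|\langle p_j,c_t\rangle|\le\kappa'$ for $t_0\le t\le t_1$ and $j\notin X_t$, where $\kappa'=o(d/K)$.

The last $m$ points of $X$ were preferred to $p_\ell$, so they have $a_i\ge a_\ell-2\kappa'$. In particular, $a_{(m)}\ge a_\ell-2\kappa'$. Likewise, all points outside $X$ have $a_j\le a_\ell+2\kappa'$. If $I$ consists of the $m$ longest points of $X$, it follows that
$$\sum_{i\in I}a_i\ge\sum_{j\le m}a_{(j)}-4\kappa'm\ge D(m)+ma_\ell-6\kappa'm.$$

Since $p_\ell$ lies outside the expanded ball, (10) gives $\theta\le a_\ell+\kappa'-(2-o(1))\epsilon d$. Since the points of $I$ lie in the ball, (10) and (11) give
$$(2+o(1))d\ge\sum_{i\in I}(a_i-\theta)\ge D(m)+2\epsilon dm-o(d)=(2+2\eta-o(1))d.$$
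This is again a contradiction, so the algorithm returns at most $t_1=(1+2\eta+o(1))K$ points. □

*Remark 3:* For normal data with $n=5000$, $d=500$ and $\epsilon=10^{-3}$, the size reported in [13] is 75. The worst-case bound is 501, and $K\approx94$. Our theorem is asymptotic, so this is only a rough comparison.

## 6. OPEN PROBLEMS

(1) Our optimal core-sets for cube vertices come from exhaustive search. When $\epsilon=\Theta(L/d)$, can a polynomial-time algorithm beat $K_{\rm inc}$ by a constant factor?

(2) Does Algorithm 1 attain $K_{\rm inc}$ when $\epsilon=o(L/d)$ and $K_{\rm inc}=o(d)$? We prove only the lower bound there.

(3) What is the leading constant of $k^*$ for cube vertices when $K_{\rm opt}=\Omega(d)$? What happens when $n$ is exponential in $d$?
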